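# How Close Is Trend Filtering to a Spline?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trend filtering arises from the locally adaptive regression spline problem when truncated powers are replaced by falling factorial functions. The two estimators are known to approach each other at least as fast as they approach the truth. We determine the order of the distance between them. For evenly spaced inputs, Gaussian errors, any order $k\ge2$ and a smooth regression function, the mean squared distance from trend filtering to the free-knot spline is of the order of the *cube* of the minimax rate. We also find the exact worst-case order over a total variation ball, and give upper bounds for uneven inputs. When the spline's knots are restricted to the inputs, the same rates are exact for even $k$, while the distance is polynomially smaller for odd $k$.

## 1 Introduction

The falling factorial basis (Tibshirani, 2014; Wang, Smola and Tibshirani, 2014) is a computationally convenient substitute for the truncated power basis. In total variation regularized regression, the substitution turns the locally adaptive regression spline of Mammen and van de Geer (1997) into trend filtering. The first two papers show that the mean squared distance between the estimators is $O_{\mathbb P}(\rho_n)$, where
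$$\rho_n=n^{-(2k+2)/(2k+3)}$$
is the minimax rate. This allows the two fits to be as far from each other as from the truth. Tibshirani (2014) remarked that they agree better in examples than the theory explains. We ask for the true order of the distance, and find the following.

- For arbitrary inputs with maximum gap $\delta$, the mean squared distance is $O(\delta^2)$.
- For evenly spaced inputs and a smooth signal, the mean squared distance to the free-knot spline is $\Theta(\rho_n^3)$, with no logarithmic factor. In the cubic case this is $n^{-8/3}$, against the earlier bound $n^{-8/9}$.
- Its worst case over a total variation ball is $\Theta(\rho_n^3n^{\gamma_k})$, where $\gamma_k=2/\{(2k+1)(2k+3)\}$.
- For the spline with knots at the inputs, these two rates are exact if and only if $k$ is even.

We first fix notation. Let $0\le x_1<\dots<x_n\le1$, $\delta=\max_i(x_{i+1}-x_i)$ and $k\ge2$. (For $k\le1$ the estimators coincide.) Inside norms, inner products and matrix products, a function stands for its vector of values at the inputs. The truncated power and falling factorial functions, scaled by $1/k!$, are
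$$g_t(x)=\frac{(x-t)_+^k}{k!},\qquad h_j(x)=\frac{1\{x>x_{j+k}\}}{k!}\prod_{l=1}^k(x-x_{j+l}),\quad j=1,\dots,n-k-1 .$$
Throughout, "polynomial" means a polynomial of degree at most $k$. If $f^{(k)}$ has bounded variation on $[0,1]$, then $f$ is a polynomial plus $\int g_t\,d\nu(t)$, where $\nu=df^{(k)}$. We write $V(f;I)=|\nu|(I)$, and $V(f)=\mathrm{TV}(f^{(k)})$ for the total mass.

Define the difference operator $D$ through divided differences,
$$(D\beta)_j=k!\,(x_{j+k+1}-x_j)\,\beta[x_j,\dots,x_{j+k+1}].$$
Its null space consists of the polynomials, and $Dh_j$ is the $j$th standard basis vector (Wang et al., 2014, Lemma 2). Given $y\in\mathbb R^n$ and $\lambda>0$, set
$$\Phi(\beta)=\tfrac12\|y-\beta\|^2+\lambda\|D\beta\|_1,\qquad \Psi(f)=\tfrac12\|y-f\|^2+\lambda V(f).$$
The trend filtering estimate $\hat\beta$ minimizes $\Phi$. The spline estimate $\hat f_T$ minimizes $\Psi$ among functions whose measure $\nu$ is concentrated on $T$; its fitted values are unique. We allow any closed set $T$ with $\{x_{k+2},\dots,x_{n-k-1}\}\subset T\subset[0,1]$. The two main cases are:

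- the *free-knot spline*, $T=[0,1]$;
- the *grid spline*, $T=\{x_{\lfloor k/2\rfloor+2},\dots,x_{n-\lceil k/2\rceil}\}$, which is the one used by Wang et al. (2014).

Our object of study is
$$d_T^2=\frac1n\sum_{i=1}^n\big(\hat\beta_i-\hat f_T(x_i)\big)^2,$$
where both estimates use the same $y$ and the same $\lambda$.

Section 2 gives a deterministic bound on $d_T$, and Section 3 compares it with earlier approaches. Section 4 derives upper rates. Section 5 gives matching lower bounds and treats odd orders, and Section 6 concludes. All proofs are in the appendix.

## 2 Basic properties

### 2.1 B-splines connect the two bases

Let $N_j$ be the normalized B-spline of degree $k$ with knots $x_j,\dots,x_{j+k+1}$. Its Greville point is $\xi_j=(x_{j+1}+\dots+x_{j+k})/k$. Our first lemma simply combines the classical definition of $N_j$ with the inversion formula quoted above.

**Lemma 1.** *At the inputs, $g_t$ equals $\sum_jN_j(t)h_j$ plus a polynomial. Moreover $(Df)_j=\int N_j\,df^{(k)}$, so that $\|Df\|_1\le V(f)$. If $r$ is orthogonal to the polynomials, then $r=D^Tu$ with $u_j=\langle r,h_j\rangle$, and*
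$$s(t):=\langle r,g_t\rangle=\sum_ju_jN_j(t).$$

We call $s$ the *dual function* of $r$. The lemma gives $\Phi(f)\le\Psi(f)$, so trend filtering is a relaxation of each spline problem. It also shows that the estimators differ only in how they enforce the dual constraint $|s|\le\lambda$ on their residuals. The free-knot spline enforces it everywhere, the grid spline at its knots, and trend filtering on the B-spline coefficients of $s$.

### 2.2 A second-order bound

Write $r=y-\hat\beta$ and $\alpha=D\hat\beta$, and let $s$ be the dual function of $r$. Put $S_j=\sup\{|s''(t)|:|t-x_j|\le(2k+2)\delta\}$. Derivatives of order $k$ are always taken from the right.

**Lemma 2.** *For all inputs, data and tuning parameters,*
$$\tfrac12\|\hat\beta-\hat f_T\|^2\le\Psi(\hat f_T)-\Phi(\hat\beta)\le B:=c_k\Big(\delta^2\sum_j|\alpha_j|S_j+n\delta^4\|\alpha\|_1^2\Big),$$
*where $c_k$ depends only on $k$.*

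Thus the distance is controlled by the curvature of the dual function at the knots that trend filtering selects.

## 3 Why not compare the basis matrices?

The argument of Wang et al. (2014) feeds an entrywise bound of order $\delta$ between the two basis matrices into the lasso stability theorem of Tibshirani (2014). An entrywise bound misses two cancellations. A truncated power placed at $\xi_j$ matches $h_j$ to order $\delta^2$. In addition, the residual sees the remaining mismatch only through $s$, which is bounded by $\lambda$. Sharper risk bounds for the individual estimators, such as those of Guntuboyina et al. (2020) for trend filtering, do not help either. The triangle inequality cannot take them below $1/n$.

Tibshirani (2022, Theorem 7) gives a deterministic comparison for the analogous pair of estimators with quadratic penalties. Second-order errors in the optimal value are familiar from discretized semi-infinite programs (Still, 2001). Duval and Peyré (2015) show that, for a fixed smooth kernel at low noise and under nondegeneracy assumptions, the lasso on a fine grid splits each spike between two adjacent grid points. Our lower bound builds on this picture.

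In our problem the kernel is not smooth, the number of knots grows, and the knots are largely placed by the noise. We must therefore prove both the curvature bounds and the nondegeneracy that we use.

## 4 Upper bounds

Suppose that
$$y_i=f_0(x_i)+\epsilon_i,\qquad V(f_0)\le C,\qquad \lambda=\Theta(n^{1/(2k+3)}),\tag{4.1}$$
where $C>0$ and the errors are i.i.d., mean zero and sub-Gaussian. This is the tuning that yields the minimax rate.

### 4.1 Fixed input points

Call the inputs *regular* if, for a constant $K$, every interval $I\subset[0,1]$ with $|I|\ge n^{-1/2}$ contains between $n|I|/K$ and $Kn|I|$ of them.

**Theorem 1.** *Under (4.1), the following hold uniformly in $f_0$ and $T$.*

*(a) For arbitrary inputs, $\mathbb E\,d_T^2=O(\delta^2)$.*

*(b) For regular inputs, $\mathbb E\,d_T^2=O\big((n\delta)^2\rho_n^3\,n^{\gamma_k}\big)$.*

*(c) For regular inputs, if $f_0^{(k)}$ is absolutely continuous and $\|f_0^{(k+1)}\|_{L^p}\le C$ with $p=(2k+3)/(2k+1)$, then $\mathbb E\,d_T^2=O\big((n\delta)^2\rho_n^3\big)$.*

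*Remark 1.* Wang et al. (2014) assume only that $\delta=O(\log n/n)$. Under that assumption, part (a) improves their rate $\rho_n$ to $\log^2n/n^2$.

*Remark 2.* We have $\rho_n^3n^{\gamma_k}=n^{-2}\rho_n^{(2k-1)/(2k+1)}$. For regular inputs with $\delta=O(\log n/n)$, part (b) therefore gives
$$\max_i|\hat\beta_i-\hat f_T(x_i)|\le\sqrt n\,d_T=o_{\mathbb P}(n^{-1/2}).$$
Any pointwise or uniform limit law for the fitted values of one estimator, at a rate no faster than $\sqrt n$, thus holds for the other.

### 4.2 Random input points

**Corollary 1.** *Let the inputs be sorted i.i.d. draws, independent of the errors, from a density on $[0,1]$ that is bounded above and away from zero. Under (4.1), $d_T^2=O_{\mathbb P}(\rho_n^3n^{\gamma_k}\log^2n)$. For $f_0$ as in Theorem 1(c), $d_T^2=O_{\mathbb P}(\rho_n^3\log^2n)$.*

## 5 Exact rates for evenly spaced inputs

In this section $x_i=i/n$.

### 5.1 Lower bounds

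**Theorem 2.** *Assume (4.1) with $N(0,\sigma^2)$ errors, $\sigma>0$. Let $\hat f_T$ be the free-knot spline, or the grid spline with $k$ even. Then there is $c>0$ such that, for all large $n$,*
$$\inf_{V(f_0)\le C}\mathbb E\,d_T^2\ge c\,\rho_n^3,\qquad \sup_{V(f_0)\le C}\mathbb E\,d_T^2\ge c\,\rho_n^3\,n^{\gamma_k}.$$
*Hence $\mathbb E\,d_T^2=\Theta(\rho_n^3)$ for every $f_0$ as in Theorem 1(c), and the worst case over the ball is $\Theta(\rho_n^3n^{\gamma_k})$.*

*Remark 3.* An isolated knot has two natural locations: the center of mass of the fitted coefficients, and the peak of the dual function. For the free-knot spline these agree. For trend filtering, either one coefficient is active and the center is pinned to a Greville point, or two are active and the peak is pinned between them. As a knot is dragged along, the two locations advance in alternation, and so they often differ by a fixed fraction of $\delta$. The proof shows that the noise produces this situation with positive probability in a positive fraction of the windows of width $n^{-1/(2k+3)}$.

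### 5.2 Odd orders

The grid spline alternates in the same way, with the inputs in place of the Greville points. For even $k$ these two lattices are half a step apart. For odd $k$ they coincide, and the leading discrepancy cancels.

**Theorem 3.** *Assume (4.1), and let $k\ge3$ be odd. For the grid spline, uniformly in $f_0$,*
$$\mathbb E\,d_T^2=O\big(n^{-10(k+1)/(2k+7)}\log n+n^{-4}\big)=o(n^{-3}).$$

Since $\rho_n^3\gg n^{-3}$, a grid spline of odd order is polynomially closer to trend filtering than to the free-knot spline that it discretizes. The table lists the orders of $\mathbb E\,d_T^2$ in the two lowest cases.

| Spline | Earlier bound | Smooth $f_0$ | Worst case |
|---|---|---|---|
| $k=2$, free-knot or grid | $O_{\mathbb P}(n^{-6/7})$ | $\Theta(n^{-18/7})$ | $\Theta(n^{-88/35})$ |
| $k=3$, free-knot | $O_{\mathbb P}(n^{-8/9})$ | $\Theta(n^{-8/3})$ | $\Theta(n^{-166/63})$ |
| $k=3$, grid | $O_{\mathbb P}(n^{-8/9})$ | $O(n^{-40/13}\log n)$ | $O(n^{-40/13}\log n)$ |

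## 6 Discussion

Replacing splines by falling factorial functions changes the fit by far less than the statistical error. We have found the exact order of this change for the free-knot spline and for the grid spline of even order. For the grid spline of odd order we have proved only that the order is strictly smaller, and we do not claim that Theorem 3 is sharp. Our lower bounds use even spacing and Gaussian errors. We do not know whether the logarithms in Corollary 1 are needed.

## Appendix A. Proofs and technical details

### A.1 Standard facts

Extend the inputs to a doubly infinite increasing sequence, evenly spaced if the inputs are. We use two classical results (de Boor, 1976; Schumaker, 2007, Chapter 4).

- The $N_j$ are nonnegative and supported on $[x_j,x_{j+k+1}]$. They satisfy $\sum_{j\in\mathbb Z}N_j=1$ and $\sum_{j\in\mathbb Z}\xi_jN_j(t)=t$.
- There are bounded functions $\psi_j$ supported on $[x_j,x_{j+k+1}]$, with $\int|\psi_j|\le c_k$ and $\int\psi_jN_l=1\{j=l\}$.

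It follows that $\int\psi_j=1$ and $\int t\psi_j(t)\,dt=\xi_j$. For $s=\sum u_jN_j$, Taylor's theorem then gives
$$u_j=\int\psi_js,\qquad |u_j-s(\xi_j)|\le c_k\delta^2\sup_{[x_j,x_{j+k+1}]}|s''|.\tag{A.1}$$
For evenly spaced inputs we may take $\psi_j=\psi(\cdot-\xi_j)$. In that case the B-spline differentiation formula shows that, for $i\le k$, $s^{(i)}(t)$ is a convex combination of the $i$th difference quotients of $u$ near $t$.

We also use the usual optimality conditions. For trend filtering, $r=D^Tu$ with $|u_j|\le\lambda$, and $u_j=\lambda\,\mathrm{sign}(\alpha_j)$ when $\alpha_j\ne0$. The map $y\mapsto r$ is a projection onto a convex set, and hence nonexpansive. For $\hat f_T$, the residual is orthogonal to the polynomials. Its dual function is at most $\lambda$ in absolute value on $T$, and equals $\pm\lambda$ on the support of $\nu^\pm$.

### A.2 Proof of Lemma 1 (connection through B-splines)

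By definition, $N_j(t)$ is $x_{j+k+1}-x_j$ times the divided difference of $(\cdot-t)_+^k$ at $x_j,\dots,x_{j+k+1}$. That is, $(Dg_t)_j=N_j(t)$. Hence $D$ annihilates $g_t-\sum_jN_j(t)h_j$, which proves the first claim. Integrating against $df^{(k)}$ proves the second. Finally, a vector orthogonal to the null space of $D$ has the form $D^Tu$. Its inner products with $h_j$ and $g_t$ are $u_j$ and $\sum_ju_jN_j(t)$. ∎

### A.3 Proof of Lemma 2 (second-order bound)

We construct functions $\tilde g_j$ with knots in $T$ such that $V(\tilde g_j)\le1$ and
$$\max_i|h_j(x_i)-\tilde g_j(x_i)|\le c_k\delta^2,\qquad|\langle r,h_j-\tilde g_j\rangle|\le c_k\delta^2S_j.\tag{A.2}$$

Suppose first that $k<j\le n-2k-1$. Then $\xi_j$ is a convex combination of two adjacent inputs in $[x_{j+1},x_{j+k}]$, both of which lie in $T$. Let $\tilde g_j$ be the same combination of the corresponding truncated powers. Both $h_j$ and $\tilde g_j$ vanish to the left of $x_{j+1}$, and both are $O(\delta^k)$ on $[x_{j+1},x_{j+k}]$. Further right, both equal $(x-\xi_j)^k/k!+O(\delta^2)$, because the first-order terms cancel by the definition of $\xi_j$. This is the first bound in (A.2). The second follows from (A.1), since $\langle r,\tilde g_j\rangle$ is a linear interpolant of $s$ evaluated at $\xi_j$.

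For $j\le k$, take $\tilde g_j(x)=\prod_{l=1}^k(x-x_{j+l})/k!$. For the remaining $j$, take $\tilde g_j=0$. In both cases $h_j-\tilde g_j=O(\delta^k)$ at the inputs, and $\langle r,h_j-\tilde g_j\rangle=u_j$. Since $s$ and $s'$ vanish at $x_1$ and $x_n$, (A.1) gives $|u_j|\le c_k\delta^2S_j$.

Write $\hat\beta=P+\sum\alpha_jh_j$ with $P$ a polynomial, and let $\tilde f=P+\sum\alpha_j\tilde g_j$. Then $V(\tilde f)\le\|\alpha\|_1$, so (A.2) yields
$$\Psi(\hat f_T)\le\Psi(\tilde f)\le\Phi(\hat\beta)+\langle r,\hat\beta-\tilde f\rangle+\tfrac12\|\hat\beta-\tilde f\|^2\le\Phi(\hat\beta)+B.$$
On the other hand, Lemma 1 and strong convexity give
$$\Psi(\hat f_T)\ge\Phi(\hat f_T)\ge\Phi(\hat\beta)+\tfrac12\|\hat\beta-\hat f_T\|^2.\qquad∎$$

### A.4 Local bounds for trend filtering

We assume (4.1) and take $n$ large. Let $b=1/\lceil n^{1/(2k+3)}\rceil$, so that
$$\lambda\asymp b^{-1}\asymp\sqrt n\,b^{k+1/2},\qquad\rho_n\asymp(nb)^{-1}.$$
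We write $Y\preceq a$ if $(\mathbb E|Y|^v)^{1/v}\le c_va$ for every $v\ge1$. Such bounds can be added and multiplied, by the Minkowski and Hölder inequalities.

Both estimators are equivariant under the addition of polynomials. We may therefore assume $|f_0|\le C$, and then $\|r\|\le\|y\|\preceq\sqrt n$.

A subscript $I$ restricts a norm or inner product to the inputs in the interval $I$. Put $A_I(v)=\max_t|\sum_{x_i\in I,\,x_i>t}v_i|$. Suppose $I$ has length at most $\ell$ and contains at most $Kn\ell$ inputs. Let $\Pi$ be the projection onto the polynomials on those inputs, and set
$$\zeta_I=\|\Pi\epsilon\|_I+A_I(\epsilon)/\sqrt{n\ell}.$$
These variables have uniformly sub-Gaussian tails, because $\Pi$ has rank at most $k+1$ and by Doob's inequality.

**Lemma 3.** *Let $I\subset[0,1]$ be such an interval, and let $V(g)<\infty$.*

*(i) $|\langle\epsilon,g\rangle_I|\lesssim\zeta_I\big(\|g\|_I+\sqrt n\,\ell^{k+1/2}V(g;I)\big)$.*

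*(ii) If the inputs are regular and $|I|=\ell\ge(2k+1)n^{-1/2}$, then for $i\le k$,*
$$\sup_I|g^{(i)}|\lesssim\ell^{k-i}\,\Gamma(g;I),\qquad\Gamma(g;I):=V(g;I)+\frac{\|g\|_I}{\sqrt n\,\ell^{k+1/2}}.$$

*(iii) For any vector $v$, the function $t\mapsto\langle v,g_t\rangle$ on $I$ is a polynomial plus a remainder whose $i$th derivative is at most $\ell^{k-i}A_I(v)$ in absolute value, for $i\le k$.*

*Proof.* On $I$ write $g=P+\int_Ig_t\,d\nu$, with $P$ a polynomial.

(i) We have
$$\langle\epsilon,g\rangle_I=\langle\Pi\epsilon,g\rangle_I+\int_I\langle\epsilon-\Pi\epsilon,g_t\rangle_I\,d\nu .$$
For $t\in I$, $g_t$ is monotone on $I$ with values in $[0,\ell^k]$. Summation by parts gives $|\langle\epsilon,g_t\rangle_I|\le\ell^kA_I(\epsilon)$, and Cauchy–Schwarz handles the other terms.

(ii) The $i$th derivative of $g-P$ is bounded by $\ell^{k-i}V(g;I)$. Cut $I$ into $2k+1$ equal parts. By regularity, each part contains an input at which $|P|\lesssim\|P\|_I/\sqrt{n\ell}\lesssim\ell^k\Gamma(g;I)$. Lagrange interpolation at such inputs in alternate parts bounds $P$ and its derivatives.

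(iii) Inputs to the left of $I$ contribute zero, and inputs to the right contribute a polynomial in $t$. Apply summation by parts to the inputs in $I$. ∎

**Lemma 4.** *Fix $\eta>0$. If $I$ has length at most $b$ and contains at most $Knb$ inputs, there is a random variable $Z_I\preceq1$ such that, for all $g$,*
$$|\langle\epsilon,g\rangle_I|\le\eta\big(\|g\|_I^2+\lambda V(g;I)\big)+Z_I.$$

*Proof.* For each integer $L\le n^{1/4}$, split $I$ into at most $3L$ intervals of length at most $b/L$, each with at most $Knb/L$ inputs. Call $L$ good if $\zeta\le L$ on each of them. This fails with probability $O(Le^{-cL^2})$. For good $L$, Lemma 3(i) gives
$$|\langle\epsilon,g\rangle_I|\lesssim L^{3/2}\|g\|_I+L^{1/2-k}\lambda V(g;I).$$
If $L$ exceeds a constant $L_0(\eta)$, this proves the inequality with $Z_I=c_\eta L^3$. Use the smallest good $L$ in $[L_0,n^{1/4}]$. If there is none, use $Z_I=\|\epsilon\|_I^2/(4\eta)$. The failure probabilities show that $Z_I\preceq1$. ∎

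Following de Boor (1975), interpolate $\hat\beta$ by a function $F$ with $F^{(k+1)}=\sum_j\alpha_j\psi_j$. This is possible because any such function has $DF=\alpha$, by Lemma 1. Let $e=F-f_0$. Then $r=\epsilon-e$ and $V(e)\lesssim\|\alpha\|_1+1$. By optimality,
$$\lambda\|\alpha\|_1-\lambda\|D\beta'\|_1\le\langle\epsilon-e,\hat\beta-\beta'\rangle\quad\text{for every }\beta'.\tag{A.3}$$

Take $\beta'=f_0$. For arbitrary inputs, $[0,1]$ can be split into $O(1/b)$ intervals to which Lemma 4 applies with $K=1$. Choosing $\eta$ small and absorbing terms, we obtain
$$\|e\|^2+\lambda\|\alpha\|_1\preceq\lambda.\tag{A.4}$$

We need a local version of this bound. Partition $[0,1]$ into blocks $I_1,\dots,I_{1/b}$ of length $b$, and set
$$X_m=\|e\|_{I_m}^2+\lambda\sum_{x_j\in I_m}|\alpha_j|,\qquad w_m=\lambda V(f_0;I_m).$$
Quantities with out-of-range indices are zero.

**Lemma 5.** *For regular inputs there is a constant $\theta\in(0,1)$ such that, with $W_m=1+\sum_l\theta^{|l-m|}w_l$,*
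$$X_m\preceq W_m,\qquad\sup_{I_m}|s^{(i)}|\preceq\lambda b^{-i}W_m^{i/(2k+1)}\quad(i=1,2).$$

*Proof.* We use the hole-filling device of Widman (1971). Fix $m$, and let $Q_R$ and $Y_R$ be the sums of $X_l$ and of $1+w_l+Z_{I_l}$ over $|l-m|\le R$.

For $R\ge3$, choose a smooth $\phi$ with $0\le\phi\le1$ and $|\phi^{(i)}|\lesssim b^{-i}$ for $i\le k+1$. We require $\phi=1$ on the blocks with $|l-m|\le R$, and $\phi=0$ on those with $|l-m|\ge R+2$.

If $x_j\in I_l$, then $[x_j,x_{j+k+1}]\subset I_l\cup I_{l+1}$. Leibniz's rule and Lemma 3(ii) therefore give
$$\lambda V(\phi e;I_l)\lesssim\lambda\Gamma(e;I_l)\lesssim X_{l-1}+X_l+w_l+1.\tag{A.5}$$

Take $\beta'=\hat\beta-\phi e$ in (A.3). Classify each $j$ by the block $I_l$ containing $x_j$.

- If $|l-m|\le R-1$, then $(D\beta')_j=(Df_0)_j$. By Lemma 1, these indices contribute at most $Y_R$ to $\lambda\|D\beta'\|_1$.
- If $|l-m|\ge R+3$, then $(D\beta')_j=\alpha_j$.
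- Otherwise, $|(D\beta')_j|-|\alpha_j|\le|(D(\phi e))_j|$. By Lemma 1 and (A.5), $\lambda$ times the sum of these terms is $\lesssim Q_{R+4}-Q_{R-3}+Y_{R+4}$.

Lemma 4 with small $\eta$, together with (A.5), gives $\langle\epsilon,\phi e\rangle\le\frac12Q_{R+4}+cY_{R+4}$. Altogether,
$$Q_{R-3}\le\tfrac12Q_{R+4}+c\,(Q_{R+4}-Q_{R-3})+c\,Y_{R+4}.$$
Thus $Q_{R-3}\le\theta^7Q_{R+4}+Y_{R+4}$, where $\theta^7=(c+\frac12)/(c+1)$. Iterate from $R=3$. As $Q_R$ is eventually constant,
$$X_m=Q_0\lesssim\sum_l\theta^{|l-m|}(1+w_l+Z_{I_l})\preceq W_m.$$

For the second claim, put $\ell=bW_m^{-1/(2k+1)}$. Since $1\le W_m\lesssim1/b$, we have $n^{-1/2}\ll\ell\le b$. On any interval $J\subset I_m$ of length $\ell$,
$$A_J(r)\lesssim\sqrt{nb}\,\zeta_{I_m}+\sqrt{n\ell X_m}.$$
Because $|s|\le\lambda$, the polynomial in Lemma 3(iii) is bounded on $J$ by $\lambda+\ell^kA_J(r)$. Markov's inequality for polynomials now gives
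$$\sup_J|s^{(i)}|\lesssim\ell^{-i}\big(\lambda+\ell^kA_J(r)\big)\lesssim\lambda\ell^{-i}\Big(1+\zeta_{I_m}+\sqrt{X_m/W_m}\Big).$$
The right side does not depend on $J$, and is $\preceq\lambda\ell^{-i}$. ∎

### A.5 Proofs of Theorem 1 and Corollary 1 (upper bounds)

By Cauchy–Schwarz, $S_j\le\sqrt n\|r\|$ for all $j$. With (A.4) this gives $B\preceq n\delta^2$, and Lemma 2 proves (a).

For regular inputs we have $\delta\le n^{-1/2}$ and $W_{m\pm1}\asymp W_m$. Lemma 5 and Young's convolution inequality give
$$\sum_j|\alpha_j|S_j\preceq b^{-2}\sum_mW_m^p\lesssim b^{-3}\Big(1+b\sum_mw_m^p\Big),\qquad p=\frac{2k+3}{2k+1}.$$
The other term in $B$ is $\preceq n\delta^4\le\delta^2$. Since $\delta^2b^{-3}/n\asymp(n\delta)^2\rho_n^3$,
$$\mathbb E\,d_T^2\lesssim(n\delta)^2\rho_n^3\Big(1+b\sum_mw_m^p\Big).$$
In general $b\sum w_m^p\le b(\lambda C)^p\asymp b^{-2/(2k+1)}\asymp n^{\gamma_k}$, which proves (b). Under the assumption of (c), $w_m$ is at most a constant times the average of $|f_0^{(k+1)}|$ on $I_m$. Jensen's inequality then gives $b\sum w_m^p\lesssim C^p$, which proves (c).

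For the corollary, split $[0,1]$ into $\lceil3\sqrt n\rceil$ equal cells. By Chernoff's bound, with probability tending to one every cell contains $\Theta(\sqrt n)$ inputs, and the inputs are then regular. Also $\delta=O(\log n/n)$ with probability tending to one (Wang et al., 2014, Lemma 5). Apply Theorem 1 conditionally on the inputs. ∎

### A.6 Proof of Theorem 2 (lower bounds)

The main step is deterministic. It shows that adding a suitable bump to the data separates the two estimates.

**Lemma 6.** *Let $x_i=i/n$, and let $T$ be as in Theorem 2. There are $\eta,c>0$, depending only on $k$, with the following property. Let $t_0$ be an input and $\ell\ge1/(\eta n)$, and suppose*
$$\Omega=[t_0-2\ell/\eta,\ t_0+2\ell/\eta]\subset[1/4,3/4].$$
*Put $\mathcal E=\lambda^2/(n\ell^{2k+1})$. There are functions $z_\tau$, $\tau\in[0,1]$, not depending on the data, with $\|z_\tau\|^2+\lambda V(z_\tau)\lesssim\mathcal E$, for which the following holds. If the trend filtering solution for data $y^\circ$ satisfies*
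$$\lambda\sum_{\xi_j\in\Omega}|\alpha_j^\circ|\le\eta\,\mathcal E,\qquad\sup_\Omega|(s^\circ)^{(i)}|\le\eta^3\lambda\ell^{-i}\quad(i=1,2),\tag{A.6}$$
*then, for $\tau$ in a set of measure at least $c$, the estimates for the data $y^\circ+z_\tau$ satisfy*
$$\|\hat\beta-\hat f_T\|_\Omega^2\ge c\,\mathcal E/(n\ell)^2.$$

*Proof.* Change variables to $(x-t_0)/\ell$, and divide the responses by $\ell^k\mathcal E/\lambda$. The inputs now lie on $\mu\mathbb Z$, where $\mu=1/(n\ell)\le\eta$. Dividing both criteria by $\mathcal E$ gives the same problems with $\lambda=1$ and inner product $\langle v,v'\rangle=\mu\sum_iv_iv_i'$. The adjoint of $D$ is $D^*=\mu^{-1}D^T$. Up to sign, it is a difference quotient of order $k+1$.

Below, implied constants depend only on $k$. The symbol $o(1)$ refers to $\eta\to0$, uniformly in everything else. Superscripts $\circ$ refer to the trend filtering solution for $y^\circ$.

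Fix a smooth $s^*$ supported in $[-1,k+2]$ that equals $\cos\pi t$ on $[-\frac12,k+\frac32]$ and satisfies $|s^*|\le\frac12$ elsewhere. Define
$$f^*_\tau=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}g_{\tau+i},\qquad u^*_j=s^*(\xi_j-\tau),\qquad z_\tau=f^*_\tau+D^*u^*.$$
Here $f_\tau^*$ is a B-spline supported on $[\tau,\tau+k+1]$. The vector $D^*u^*$ consists of the values of a difference quotient of $s^*(\cdot-\tau)$, a function with bounded support and bounded derivatives. Hence $\|z_\tau\|^2+V(z_\tau)\lesssim1$ and $\|z_\tau-z_{\tau'}\|\lesssim|\tau-\tau'|$.

*Step 1: trend filtering recovers the bump.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Put $\chi_j=\chi(\eta\xi_j)$ and
$$\beta=\beta^\circ+f_\tau^*,\qquad u_j=u_j^\circ-s^\circ(0)\chi_j+(1-\eta)u_j^*.$$
For small $\eta$, (A.1) and (A.6) give $|u_j^\circ-s^\circ(0)|\le\eta$ wherever $\chi_j\neq0$. Also $\chi_j=1$ wherever $u_j^*\ne0$. It follows that $|u_j|\le1$ for all $j$.

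For $y=y^\circ+z_\tau$, weak duality and strong convexity give
$$\tfrac12\|\hat\beta-\beta\|^2\le\tfrac12\|y-\beta-D^*u\|^2+\|D\beta\|_1-u^TD\beta.$$
The vector $y-\beta-D^*u=s^\circ(0)D^*\chi+\eta D^*u^*$ has norm $O(\eta)$. Since $u=u^\circ$ outside $\Omega$, we have $\|\alpha^\circ\|_1-u^T\alpha^\circ\le2\eta$. Since $u_j=(-1)^i+O(\eta)$ whenever $N_j(\tau+i)\ne0$, we have $\|Df_\tau^*\|_1-u^TDf_\tau^*=O(\eta)$. Therefore
$$\|\hat\beta-\beta^\circ-f_\tau^*\|=O(\sqrt\eta).$$

*Step 2: the knots are nondegenerate.* Let $J=[-1,k+3]$. By a *fit* we mean either the trend filtering solution for $y^\circ+z_\tau$, or a spline solution for these data with $\|\hat\beta-\hat f_T\|_J\le\mu$. For a fit, let $\beta$ denote its fitted values, $r$ its residual, and $s$ its dual function. Let $\nu$ be $\sum_j\alpha_j\delta_{\xi_j}$ for trend filtering, and $d\hat f_T^{(k)}$ for a spline. By Step 1, $\|\beta-\beta^\circ-f_\tau^*\|_J=o(1)$.

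For smooth $\phi$ supported inside $J$, Lemma 1 gives
$$\big\langle D^*(\phi(\xi_j))_j,\ \beta\big\rangle=\int\phi^\sharp\,d\nu,\tag{A.7}$$
where $\phi^\sharp=\phi$ for trend filtering and $\phi^\sharp=\sum_j\phi(\xi_j)N_j$ for a spline. When $\phi$ is a translate of a fixed function, the left side equals
$$\sum_i(-1)^i\binom{k+1}i\phi(\tau+i)+o(1).$$
Taking nonnegative bumps of arbitrarily small fixed width, we see that $\nu$ has mass of sign $(-1)^i$ within $o(1)$ of $\tau+i$. The optimality conditions and (A.1) then provide points $t_i=\tau+i+o(1)$ with
$$s(t_i)=(-1)^i+O\big(\mu^2\sup_J|s''|\big),\qquad i=0,\dots,k+1.\tag{A.8}$$

Now $s(t)=s^\circ(t)+\sum_ju_j^*N_j(t)+\langle\beta^\circ+f^*_\tau-\beta,g_t\rangle$. Apply (A.6) to the first term, the differentiation formula to the second, and Lemma 3(iii) to the third. This gives $s=s^*(\cdot-\tau)+P+o(1)$ on $J$, together with two derivatives, for some polynomial $P$. By (A.8), $|P(t_i)|\le o(1)(1+\sup_J|P|)$ at $k+2$ separated points, so $P=o(1)$. We conclude that
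$$s^{(i)}=(s^*)^{(i)}(\cdot-\tau)+o(1)\quad\text{on }J,\qquad i=0,1,2.\tag{A.9}$$

In particular, $(-1)^is''\le-6$ within $1/4$ of $\tau+i$. There $(-1)^is$ has a unique maximizer $q_i=\tau+i+o(1)$. The maximum is $1+O(\mu^2)$. Indeed, the lower bound is (A.8), and the upper bound holds because $|s|\le1$ at the nearby inputs and $s'(q_i)=0$.

By (A.9) and the optimality conditions, the part of $\nu$ within $1/4$ of $\tau$ is positive and is supported within $o(1)$ of $\tau$. Let $\bar t$ be its center of mass, and write $q=q_0$.

*Step 3: both locations are stable.* Mark a second fit with a tilde, and suppose $|\tau-\tilde\tau|\le\mu$. The function $(-1)^i(s-\tilde s)$ is at least $-O(\mu^2)$ at $q_i$, and at most $O(\mu^2)$ at $\tilde q_i$. So $|s-\tilde s|\lesssim\mu^2$ at some point between them.

By Lemma 3(iii), $s-\tilde s$ differs from a polynomial by $O(\|r-\tilde r\|_J)$ in $C^1(J)$. The $k+2$ points just found bound this polynomial, so $\sup_J|s'-\tilde s'|\lesssim\|r-\tilde r\|_J+\mu^2$. Strong concavity near $\tau$ gives
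$$|q-\tilde q|\lesssim\|r-\tilde r\|_J+\mu^2.\tag{A.10}$$

Next let $\phi_0$ be smooth, equal to one within $1/8$ of $\tau$, and zero beyond distance $1/5$. Apply (A.7) to $\phi_0(t)$ and to $t\phi_0(t)$. Both functions are affine near $\tau$, so $\phi^\sharp=\phi$ on the relevant support of $\nu$. Thus $\bar t$ is the ratio of two bounded linear functionals of $\beta|_J$, and the denominator is $1+o(1)$. The functionals are the same for all the estimators. Hence, at a common $\tau$,
$$|\bar t_{\rm TF}-\bar t_{\rm spline}|\lesssim\|\hat\beta-\hat f_T\|_J.\tag{A.11}$$

*Step 4: lattice constraints.* We claim the following.

- For the free-knot spline, $\bar t=q$.
- For the grid spline, either $\bar t\in\mu\mathbb Z$, or $q$ is within $o(\mu)$ of $\frac\mu2\mathbb Z$.
- For trend filtering, either $\bar t\in\mu(\mathbb Z+\frac{k+1}2)$, or $q$ is within $o(\mu)$ of $\frac\mu2\mathbb Z$.

The first claim holds because, near $\tau$, $\nu$ can charge only the maximizer of $s$.

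For the other two, put $U=s$ for the grid spline, and $U(t)=\int\psi(v)s(t+v)\,dv$ for trend filtering, so that $u_j=U(\xi_j)$. By (A.9), $U''=-\pi^2+o(1)$ within $o(1)$ of $\tau$. Also $U'(q)=o(\mu)$, because $s'(q+v)=-\pi^2v+o(\mu)$ for $v=O(\mu)$ and $\int v\psi(v)\,dv=0$.

The atoms of $\nu$ near $\tau$ maximize the strictly concave function $U$ over the lattice named in the claim. If there is one atom, $\bar t$ lies on that lattice. Otherwise there are two adjacent atoms at which $U$ takes equal values. Then $U'=o(\mu)$ at their midpoint, which is therefore within $o(\mu)$ of $q$. This proves the claims.

*Step 5: moving the bump.* Let $q(\tau)$ be the peak for trend filtering. Call $\tau$ good if $q(\tau)$ is within $\mu/16$ of $\mu(\mathbb Z+\frac14)$. By (A.10) and nonexpansiveness,
$$|q(\tau)-q(\tau')|\lesssim|\tau-\tau'|+\mu^2\quad\text{for }|\tau-\tau'|\le\mu .$$
Also $q(0)=o(1)$ and $q(1)=1+o(1)$. Increasing $\tau$ in steps of $\mu^2$, we see that $q(\tau)$ comes within $O(\mu^2)$ of each point of $\mu(\mathbb Z+\frac14)\cap[\frac14,\frac34]$. It stays within $\mu/16$ of that point on an interval of $\tau$ of length $\gtrsim\mu$. There are $\gtrsim1/\mu$ such intervals and they are disjoint, so the good set has measure $\gtrsim1$.

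Let $\tau$ be good. Step 4 gives $\bar t_{\rm TF}\in\mu(\mathbb Z+\frac{k+1}2)$, and hence $|\bar t_{\rm TF}-q(\tau)|\ge3\mu/16$. Suppose that $\|\hat\beta-\hat f_T\|_J\le c_0\mu$. If $c_0$ and $\eta$ are small, then the spline is a fit, and by (A.10) and (A.11) its peak and center are each within $\mu/32$ of those of trend filtering.

For the free-knot spline this contradicts $\bar t=q$. For the grid spline, the peak is at least $\mu/8$ from $\frac\mu2\mathbb Z$, so its center lies in $\mu\mathbb Z$. When $k$ is even, this is at least $\mu/2$ from $\bar t_{\rm TF}$, again a contradiction. Thus $\|\hat\beta-\hat f_T\|_J>c_0\mu$ for every good $\tau$. Undoing the scaling proves the lemma. ∎

**The bound for every signal.** Fix $f_0$ with $V(f_0)\le C$. Since $\sum_mW_m\lesssim1/b$, there are $\gtrsim1/b$ blocks $I_m\subset[1/4,3/4]$ with $W_m\lesssim1$. Fix one, let $t_0$ be an input nearest its center, and take $\ell=\kappa b$. Then $\mathcal E\asymp\kappa^{-(2k+1)}$.

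For a small enough constant $\kappa$, $\Omega$ lies in the middle half of $I_m$. By Lemma 5 and Markov's inequality, (A.6) then holds for $y^\circ=y$ with probability at least $1/2$.

Let $\mathcal A$ be the set of data vectors for which $\|\hat\beta-\hat f_T\|^2_{I_m}\ge c\,\mathcal E/(n\ell)^2$. By Lemma 6 and Fubini's theorem, there is a nonrandom $\tau$ with $\mathbb P(y+z_\tau\in\mathcal A)\ge c/2$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio,
$$\mathbb P(y\in\mathcal A)\ge\mathbb P(y+z_\tau\in\mathcal A)^2\exp(-\|z_\tau\|^2/\sigma^2)\gtrsim1.$$
Summing over the blocks gives $\mathbb E\,d_T^2\gtrsim n^{-1}b^{-1}(nb)^{-2}\asymp\rho_n^3$.

**The worst-case bound.** Take $y^\circ=\epsilon$, let $t_0$ be an input nearest the center of a middle block, and put $\ell=\kappa\,b^{(2k+2)/(2k+1)}$. Now $\mathcal E\asymp\lambda\kappa^{-(2k+1)}$, so $V(z_\tau)\le C$ for a large enough constant $\kappa$.

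Since $\ell/b\to0$ and $\mathcal E\to\infty$, Lemma 5 for the zero signal shows that (A.6) holds with probability tending to one. By Lemma 6 and Fubini's theorem, some signal $f_0=z_\tau$ satisfies
$$\mathbb E\,d_T^2\gtrsim\frac{\lambda}{n(n\ell)^2}\asymp\rho_n^3\,n^{\gamma_k}.\qquad∎$$

### A.7 Proof of Theorem 3 (odd orders)

For odd $k$, the knots of the grid spline are exactly the points $\xi_j$. The product below is an odd polynomial, so there are constants $c_i$ with
$$\frac1{k!}\prod_{|l|\le(k-1)/2}(x-l\delta)=(1+\mathcal R)\frac{x^k}{k!},\qquad\mathcal R=\sum_{i=1}^{(k-1)/2}c_i\,\delta^{2i}\frac{d^{2i}}{dx^{2i}}.$$
It follows that $h_j=(1+\mathcal R)g_{\xi_j}$ at the inputs. The operator $1+\mathcal R$ is a bijection on the polynomials. Therefore $\hat\beta=(1+\mathcal R)\bar f$, where $\bar f=P+\sum_j\alpha_jg_{\xi_j}$ for a polynomial $P$.

Let $G=\bar f-\hat f_T$. The two sets of optimality conditions give
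$$\langle r,(1+\mathcal R)G\rangle\ge\lambda V(\bar f)-\lambda V(\hat f_T)\ge\langle y-\hat f_T,G\rangle.$$
Substituting $y-\hat f_T=r+G+\mathcal R\bar f$ and applying Cauchy–Schwarz,
$$\|G\|^2\le2\langle r,\mathcal RG\rangle+\|\mathcal R\bar f\|^2.\tag{A.12}$$

By (A.4) and $\|\hat\beta\|\preceq\sqrt n$, the coefficients of $P$ are $\preceq1$. Hence $\|\mathcal R\bar f\|^2\preceq n\delta^4=n^{-3}$. Lemma 2 and the bound $B\preceq1/n$ from Section A.5 give
$$\lambda V(\hat f_T)\le\lambda\|\alpha\|_1+\|r\|\sqrt{2B}+B\preceq\lambda,$$
so $V(G)\preceq1$.

Partition $[0,1]$ into intervals $I$ of equal length $\ell\asymp n^{-5/(2k+7)}$, and note that $n^{-1/2}\ll\ell\lesssim b^3$. Lemma 3(ii) on the blocks $I_m$, together with (A.4), gives $\sup|e|\preceq b^k$. Thus $\max_I\|e\|_I^2\preceq n\ell b^{2k}\lesssim1$, and
$$\Xi:=\max_I(\zeta_I+\|e\|_I)\preceq\sqrt{\log n}.$$

On each $I$ we have $A_I(r)\lesssim\sqrt{n\ell}\,\Xi$. Lemma 3(ii) also gives
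$$\sup_I|\mathcal RG|+\ell\sup_I|(\mathcal RG)'|\lesssim\delta^2\ell^{k-2}\,\Gamma(G;I).$$
Summing by parts on each $I$ and adding over the intervals,
$$|\langle r,\mathcal RG\rangle|\lesssim\Xi\,\delta^2\Big(\sqrt n\,\ell^{k-3/2}V(G)+\ell^{-5/2}\|G\|\Big).$$
Insert this into (A.12) and absorb the term in $\|G\|$. The result is
$$\|G\|^2\preceq\big(n^{-3/2}\ell^{k-3/2}+n^{-4}\ell^{-5}\big)\log n+n^{-3}\asymp n^{-(8k+3)/(2k+7)}\log n+n^{-3}.$$
Since $\hat\beta-\hat f_T=G+\mathcal R\bar f$, dividing by $n$ proves the stated rate. It is $o(n^{-3})$ because $10(k+1)>3(2k+7)$ for $k\ge3$. ∎
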